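# The Price of Chaos in Influence Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a diffusive influence system, $n$ agents in $\mathbb R^d$ average their positions with weights selected by finitely many polynomial tests. Averaging destroys volume, yet the sequence of weights can be chaotic. We ask how much entropy a unit of dissipation can buy. For nonsingular weight matrices, we bound the entropy of the symbolic dynamics by an explicit sum of gaps between Lyapunov exponents. The bound is independent of the number and degree of the tests, and it is attained on every transitive network in every dimension. We then show that the best exchange rate between entropy and dissipated log-volume on a given network, taken as a supremum, is an integer: the size of the largest audience of an agent who also listens.

## 1 Introduction

This paper does two things: (i) it proves a sharp analog of Ruelle's inequality for influence systems with nonsingular matrices; and (ii) it determines how much chaos a network can extract from a given amount of dissipation. The main inequality assumes no perturbation, agreement rule, or timeout. It therefore applies inside the critical region that the periodicity theory of these systems has to exclude.

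**Entropy against energy.** Chazelle [3] describes an influence system as a contest between entropy, created by the discontinuities, and energy, dissipated by averaging. Under an agreement rule and a timeout mechanism, he shows that a random perturbation almost surely decides the contest in favor of periodicity. He also exhibits chaos with no positive Lyapunov exponent, and takes this as a sign that spectral methods fail.

The core of his example is a pair of agents, one of which moves halfway toward the other at each step. Each step halves the volume and produces one bit. Is this one-for-one trade a law, in the spirit of Landauer's principle [9]? One might hope to beat it with more agents, more dimensions, or more elaborate ways of choosing neighbors. We show that, for polynomial tests, only the network matters.

**The model.** A state is a matrix $x\in\Omega=[0,1]^{n\times d}$ whose $i$-th row is the position of agent $i$. Finitely many real polynomials in $x$, the *tests*, partition $\Omega$ into *atoms* according to their signs, with zero counting as a sign. Each atom $c$ carries a stochastic matrix $P_c$ with positive diagonal, and $f(x)=P_cx$ for $x\in c$. By quantifier elimination, this covers all the first-order rules allowed in [3].

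Agent $i$ *listens* to $j\ne i$ when the $(i,j)$ entry of the current matrix is positive. The system runs on the *network* $H$, a directed graph, if this happens only for $(i,j)\in H$. Write $i\leadsto j$ if $i=j$ or $H$ has a path from $i$ to $j$. The network is *transitive* if every such pair of distinct agents is an edge. The *audience* of $j$ is $\{i\neq j: i\leadsto j\}$. Let $a(H)$ be the size of the largest audience of an agent with an outgoing edge, and $0$ if there is no such agent.

The *coding tree* has one node $v$ at depth $t_v=t$ for each *itinerary* $c_0\cdots c_{t-1}$, that is, each sequence of atoms visited by some orbit. The *entropy* of the system is the exponential growth rate of the number of nodes at depth $t$. Since $f$ is piecewise nonexpanding, this also bounds the topological entropy in Bowen's sense [8].

Put $P_{\le v}=P_{c_{t-1}}\cdots P_{c_0}$ and call $-\log|\det P_{\le v}|\geq 0$ the *energy* of $v$. Summing over the nodes of finite energy, we form the partition function
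$$Z_t(\beta)=\sum_{t_v=t}|\det P_{\le v}|^{\beta}.$$
The *exchange rate* of the system is the infimum of the $\beta\ge0$ for which $Z_t(\beta)\le e^{o(t)}$. For any such $\beta$, every itinerary of finite energy $E$ can be encoded in $\beta E+o(t)$ nats.

A *regime* is an ergodic shift-invariant probability measure $\mu$ on the two-sided sequences of atoms whose finite factors are all itineraries. We write $h(\mu)$ for its entropy and call it *nonsingular* if its matrices are almost surely invertible. The matrices are block triangular, with one diagonal block per strongly connected component of $H$. Given a nonsingular regime, assign the Lyapunov exponents of each block to the agents of its component, in any order. This gives numbers $\lambda_1,\dots,\lambda_n\le0$, and $\Delta(\mu)=-\sum_i\lambda_i$ is the mean energy per step.

Rank the agents by increasing exponent, breaking ties by index. Let $J_i$ consist of the first $d$ agents $j$ such that $i\leadsto j$ and $\lambda_j<\lambda_i$, or of all of them if there are fewer. Define
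$$\Lambda=\sum_{i=1}^n\ \sum_{j\in J_i}(\lambda_i-\lambda_j).\tag{1}$$

**Earlier work and new results.** Buzzi [2] proved that piecewise isometries with polyhedral pieces have zero entropy. Kruglikov and Rypdal showed that contractions need not [7]. In the work closest to ours [8], they bounded the entropy of a nonexpanding, nondegenerate piecewise affine map of $\mathbb R^N$ with polyhedral pieces by a sum of angular expansion rates, and hence by $\binom N2(\lambda_{\max}-\lambda_{\min})$. For an influence system with linear tests, $N=nd$. Tests of degree $D$ must first be linearized by tensor powering [3], which raises $N$ to about $(nd)^D$. More recent work on piecewise contractions [5, 6] concerns generic periodicity.

**Theorem 1.1.** *Every nonsingular regime of a system on $H$ satisfies $h(\mu)\le\Lambda$.*

*Conversely, let $H$ be transitive. Let $P$ be a stochastic matrix with positive diagonal and graph exactly $H$, diagonalizable with positive eigenvalues. For every $d$ there is a system on $H$, with linear tests and matrices arbitrarily close to $P$, whose regimes all have the exponents of $P$ and whose entropy is $\Lambda$.*

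On the complete network, with $\lambda_1\ge\dots\ge\lambda_n$, the bound reads
$$h(\mu)\le\sum_{j>n-d}\ \sum_{i<j}(\lambda_i-\lambda_j).$$
Each new dimension is worth no more than the previous one, and dimensions beyond $n-1$ are worth nothing.

We say that a system obeys the *agreement rule* if two conditions hold. First, for some $\varepsilon_0>0$, whether $i$ listens to $j$ is constant over the states with $\|x_i-x_j\|_\infty\le\varepsilon_0$. Second, an agent's weights depend only on the set of agents it listens to. The first condition is the rule of [3]. The second is implicit there, where a frozen graph has a fixed matrix.

**Theorem 1.2.** *For every network $H$ and every $d$, the supremum of the exchange rates of the systems on $H$ is $a(H)$. In particular, it is $n-1$ over all $n$-agent systems. Over those that obey the agreement rule, it is $\max\{n-3,0\}$.*

**Theorem 1.3.** *Let $0<\eta<1/2$ and $q=\min\{d,\lfloor n/2\rfloor\}$. Over the systems of $n$ agents in $\mathbb R^d$ whose matrices have all diagonal entries at least $1-\eta$, the supremum of the entropy is*
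$$q(n-q)\log\frac1{1-2\eta}.$$

Chazelle's pair has exponents $0$ and $-\log2$ and entropy $\log 2$, so it is extremal for Theorems 1.1 and 1.2. As with that pair, the chaos in our constructions is symbolic: it lies in the sequence of matrices.

Two restrictions should be kept in mind. A singular matrix has infinite energy, and we prove no entropy bound for regimes that use one. We also do not claim that $\Lambda$ is attained on networks that are not transitive.

Several of our tools are borrowed. Resolving discontinuities by flags of infinitesimal directions goes back to Tsujii [13] and Buzzi [2] and is the method of [8]. Our limit states are a bounded-degree form of the real spectrum [1]. Lemma 4.2 is a standard argument about algebraic actions [15], and Lemma 4.3 adapts Ruelle's proof [12]. The constructions combine the cone examples of [3, 7] with quantized feedback [4]. Sums of exponent gaps also bound the Furstenberg entropy of random matrix products [10]. The step that we believe to be new is Lemma 4.4, which removes the degree of the tests from the problem.

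## 2 Extremal Influence Systems

We begin with the lower bounds. They use only linear tests, and the itineraries we count are realized by orbits that avoid the discontinuities. A construction for $d=1$ extends to any $d$ by testing the first coordinate only.

**Bases adapted to the network.** Let $\mathfrak g_H$ be the algebra of matrices $X$ with $X_{ij}=0$ unless $i\leadsto j$. Let $V_j\subseteq\mathbb R^n$ be the coordinate subspace indexed by $\{i:i\leadsto j\}$. A matrix lies in $\mathfrak g_H$ if and only if it preserves every $V_j$.

**Lemma 2.1.** *Suppose that $\mathbb R^n=\bigoplus_\lambda L^\lambda$ and that each $V_j$ is spanned by its intersections with the $L^\lambda$. Then there is a basis $e_1,\dots,e_n$, each vector lying in some $L^\lambda$, such that $V_j=\operatorname{span}\{e_i:i\leadsto j\}$ for all $j$. If $E_{ij}$ sends $e_j$ to $e_i$ and the other basis vectors to $0$, then $\mathfrak g_H=\operatorname{span}\{E_{ij}:i\leadsto j\}$.*

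*Proof.* Let $S$ be a strongly connected component and $j\in S$. The $V_i$ with $i\leadsto j$ and $i\notin S$ span a subspace $V_j^-$ of codimension $|S|$ in $V_j$. Choose $|S|$ vectors of $V_j$, each in some $L^\lambda$, that form a basis modulo $V_j^-$, and assign them to the agents of $S$. The formula for $V_j$ follows by induction over the components. The $n$ vectors span $\mathbb R^n$, so they form a basis. Preserving every $V_j$ imposes the same zero pattern in this basis as in the standard one. $\Box$

Note that a matrix of $\mathfrak g_H$ acts on $V_j/V_j^-$ by its diagonal block indexed by $S$.

**Attaining the spectral bound.** Let $H$ and $P$ be as in the second part of Theorem 1.1. Apply Lemma 2.1 to the eigenspaces of $P$ and work in the resulting basis, so that $P=\operatorname{diag}(e^{\lambda_i})$. We measure states from the center of $\Omega$, which every stochastic matrix fixes.

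If $j\in J_i$ and $k\in J_j$, then $i\leadsto k$ and $k$ is ranked before $j$, so $k\in J_i$. Thus
$$j\in J_i\ \Longrightarrow\ J_j\cup\{j\}\subseteq J_i .\tag{2}$$
The matrices $U=I+\sum_i\sum_{j\in J_i}u_{ij}E_{ij}$ therefore form a unipotent group $\mathcal N\subseteq\mathfrak g_H$. In the coordinates $u_{ij}$, left translations of $\mathcal N$ preserve volume, while conjugation by $P$ multiplies it by $e^\Lambda$. Every $U\in\mathcal N$ fixes the all-ones vector, because that vector is a combination of the $e_j$ with $\lambda_j=0$, and such a $j$ lies in no $J_i$.

Let $Y$ be the $n$-by-$d$ matrix whose row $y_i$ is zero if $|J_i|=d$, the other rows being short vectors in general position. Consider the states $x=UP^tY$, with $U\in\mathcal N$ and $t\ge0$. Row $i$ of $x$ is
$$e^{\lambda_it}y_i+\sum_{j\in J_i}u_{ij}e^{\lambda_jt}y_j .$$
This expression involves at most $d$ nonzero rows of $Y$, so they are independent. By (2), they include $y_j$ for all $j\in J_i$. Hence $u_{ij}e^{\lambda_jt}$ is a fixed linear function of row $i$ of $x$. Likewise, $e^{\lambda_jt}$ is a fixed linear function of row $j$. Comparing $u_{ij}$ with a constant is therefore a linear test on $x$, independent of $t$.

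Use such tests to cut the cube $C=\{|u_{ij}|<r\}\subseteq\mathcal N$ into small boxes. On the box with center $b$, apply the matrix $Pb^{-1}$, and on all remaining atoms apply $P$. The matrix $Pb^{-1}$ lies in $\mathfrak g_H$, fixes the all-ones vector, and tends to $P$ as $r\to0$. Since $H$ is transitive, it is stochastic with graph $H$ for small $r$. It sends $UP^tY$ to $U'P^{t+1}Y$, where
$$U'=Pb^{-1}UP^{-1}.$$
If the boxes are small enough, then $U'\in C$.

The points of $C$ that follow a given sequence of $t$ boxes are thus mapped injectively into $C$ with Jacobian $e^{\Lambda t}$. They fill at most a fraction $e^{-\Lambda t}$ of $C$, so the entropy is at least $\Lambda$. When the basis is sorted by exponent, all the matrices are triangular with the same diagonal as $P$, and so are their diagonal blocks. Every regime therefore has the exponents of $P$. The matching upper bound on the entropy is proved in §6.

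**Self-confident agents.** Form $q$ disjoint pairs. Let $P_0$ move each paired agent toward its partner with weight $\eta'<\eta$ and leave the others alone. For small $\varepsilon>0$, the matrix
$$P=(1-\varepsilon)P_0+\tfrac\varepsilon n\mathbf 1\mathbf 1^T$$
is symmetric and positive, with diagonal above $1-\eta$. It has $q$ eigenvalues equal to $(1-\varepsilon)(1-2\eta')$ and $n-q$ eigenvalues at least $1-\varepsilon$. Since $q\le d$, the previous construction yields entropy at least $q(n-q)\log\frac1{1-2\eta'}$. Letting $\eta'\to\eta$ gives the lower bound of Theorem 1.3.

**One speaker and its audience.** Now let $H$ be arbitrary and $d=1$. Suppose that $(j,k)\in H$ and that the audience $A$ of $j$ has size $a=a(H)\ge1$. We let $j$ do almost all of the dissipating while every member of $A$ produces entropy.

For $i\in A$, let $r_i$ be the distance from $i$ to $j$ in $H$, and let $\pi(i)$ be the next agent on a shortest path. Measure positions from $1/2$. The agents outside $A\cup\{j\}$ stay at $0$. Fix a small $\varepsilon>0$ and write
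$$x_j=y>0,\qquad x_i=(-\varepsilon)^{r_i}u_i\,y\quad(i\in A),\qquad u_j=1.$$
Agent $j$ always moves toward $k$ with weight $1/10$. Agent $i\in A$ moves toward $\pi(i)$ with weight $\varepsilon w_i$, where $w_i=1/4$ if $u_i\ge3/2$ and $w_i=0$ otherwise. As long as $u\in[1,2]^A$,
$$y\mapsto\theta y,\qquad u_i\mapsto\frac{(1-\varepsilon w_i)u_i-w_iu_{\pi(i)}}{\theta},\qquad\theta=\tfrac9{10}+O(\varepsilon).$$
At $\varepsilon=0$ the new $u_i$ lies in $[\frac{10}9,\frac{35}{18}]$. For small $\varepsilon$, the region $\{0<y<1/4,\ u\in[1,2]^A\}$ of $\mathbb R^{a+1}$ is therefore invariant.

After $t$ steps this region has been mapped into a cube of side $(\frac9{10}+O(\varepsilon))^t$. Each matrix has determinant $\frac9{10}+O(\varepsilon)$, both on $\mathbb R^n$ and on $\mathbb R^{a+1}$. The initial states with a given itinerary thus have volume at most $(\frac9{10}+O(\varepsilon))^{at}$, and
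$$\liminf_{t\to\infty}\tfrac1t\log Z_t(\beta)\ge(a-\beta)\log\tfrac{10}9-O(\varepsilon).$$
For any $\beta<a(H)$, this is positive when $\varepsilon$ is small.

**Chaos under the agreement rule.** Let $n\ge4$ and $d=1$. Two anchors stay at $0$ and $1$. A speaker at $\frac12+y$, with $0<y<\frac14$, gives weight $1/4$ to each anchor, so that $y\mapsto y/2$. Each of the other $n-3$ agents has two options:

- give weights $3\varepsilon$ and $\varepsilon$ to the anchors at $0$ and $1$;
- give weight $2\varepsilon$ to both the anchor at $0$ and the speaker.

Write the position of such an agent as $\frac14-4\varepsilon yu$. The two options send $u$ to $(2-8\varepsilon)u$ and $(2-8\varepsilon)u-1$, respectively. The agent takes the second one when $(2-8\varepsilon)u\ge1$, which is a linear test for $y>0$, provided it is more than $1/8$ away from both the speaker and the second anchor. This proviso enforces the agreement rule on all of $\Omega$, and it always holds along the orbits considered here.

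Each $u\in[0,1)$ follows the map $u\mapsto(2-8\varepsilon)u \bmod 1$, so there are at least $(2-8\varepsilon)^{(n-3)t}$ itineraries of length $t$. Every matrix has determinant $\frac12(1-4\varepsilon)^{n-3}$. Hence $Z_t(\beta)$ grows exponentially if $\beta<n-3$ and $\varepsilon$ is small.

**Smooth tests are too powerful.** Let two agents average symmetrically, multiplying their gap $y$ by $1-\eta$ or $1-2\eta$ according to the sign of $\psi(y)$. Choose a sequence of these factors that contains every finite word. The resulting gaps decrease geometrically, so a sum of disjoint bumps of rapidly decreasing heights gives a $C^\infty$ function $\psi$ with the required signs. The entropy is at least $\log2$, while the energy per step is $O(\eta)$. Our upper bounds thus fail for arbitrary smooth tests.

## 3 A Sketch of the Upper Bound

The constructions share one mechanism. Seen at the scale of a fast-decaying mode $j$, a slower mode $i$ expands at rate $\lambda_i-\lambda_j$. The system keeps it in view by repeatedly subtracting a multiple of mode $j$, and each subtraction reveals a digit of the initial state. We say that $j$ *steers* $i$. Steering requires $i\leadsto j$. Since a mode is a vector in $\mathbb R^d$, it can be steered in at most $d$ independent ways. This accounts for (1), and our task is to show that there is no other source of entropy.

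Ruelle's inequality cannot be applied in $\Omega$, because chaotic orbits collapse onto the discontinuities. We therefore enlarge the phase space by recording, for a sequence of states, the relative sizes of all polynomials of bounded degree. The record is a point of a compact manifold on which the matrices act smoothly.

The dimension of this manifold grows with the degree of the tests. A regime, however, is confined to countably many submanifolds, each tangent vector of which is induced by an $n$-by-$n$ matrix. Ruelle's argument works along these submanifolds. We then show that independent tangent vectors come from matrices that move some actual state $x\in\Omega$ in independent directions. This returns the problem to $\mathbb R^{n\times d}$, where the tests no longer appear.

## 4 Dynamics on the Discontinuities

Fix a nonsingular regime $\mu$. Let $\mathfrak g$ be any algebra of real $n$-by-$n$ matrices that contains the identity and the matrices of all atoms of positive $\mu$-probability. Its invertible elements form a semialgebraic Lie group $G$ with Lie algebra $\mathfrak g$.

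We use the two-sided theorem of Oseledets [11] in the following form. Consider a linear cocycle, bounded and with bounded inverse, on a measurable vector bundle over an invertible ergodic system. Almost every fiber splits as $\bigoplus_\lambda L^\lambda$, where $L^\lambda$ is the set of vectors whose norm at time $t$ is at most $e^{\lambda t+o(|t|)}$ both as $t\to+\infty$ and as $t\to-\infty$. The exponents $\lambda$, with multiplicities $\dim L^\lambda$, are the growth rates of the singular values. This description has an immediate consequence:

> (O) A bounded equivariant linear map between two such bundles sends $L^\lambda$ into $L^\lambda$. If it is surjective, it sends $L^\lambda$ onto $L^\lambda$.

### 4.1 Limit states and flags

Let $W$ be the space of real polynomials on $\mathbb R^{n\times d}$ whose degree is at most the largest degree of a test. An invertible matrix $g$ acts on $W$ by $(g\cdot p)(x)=p(g^{-1}x)$. The infinitesimal action is
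$$(X\cdot p)(x)=-\langle\nabla p(x),Xx\rangle.\tag{3}$$
Let $K\subset\mathbb R$ be a countable field containing the coefficients of the tests and the entries of the matrices $P_c$. Call $p\in W$ *rational* if its coefficients lie in $K$, and call a subspace rational if it is spanned by rational polynomials. There are countably many of each.

A state $x$ defines the function $s_x(p)=\operatorname{sign}p(x)$ on rational polynomials. A *limit state* is a pointwise limit of such functions, with $x\in\Omega$. The limit states form a compact metrizable space. Each one has an atom $c(s)$, given by the signs of the tests, and
$$(Fs)(p)=s(p\circ P_{c(s)})$$
defines a continuous self-map with $Fs_x=s_{f(x)}$.

By compactness, any infinite sequence whose prefixes are itineraries is the itinerary of a limit state. Hence there is an ergodic $F$-invariant measure $\nu$ under which the itinerary is distributed as the forward half of $\mu$. To obtain it, lift that distribution arbitrarily, take a weak limit of time averages, and pass to an ergodic component.

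A *flag* is a chain of subspaces $W=W_0\supsetneq\dots\supsetneq W_r$ together with a nonzero linear form $\ell_j$ on each $W_j/W_{j+1}$, defined up to a positive factor. We fix a Euclidean norm on $W$ and take each $\ell_j$ of unit norm. The flags form a finite disjoint union $M$ of compact manifolds, on which $G$ acts smoothly and semialgebraically.

**Lemma 4.1.** *There is a Borel map $s\mapsto z(s)$ from limit states to flags with rational subspaces such that:*

1. *for rational $p$, we have $s(p)=\operatorname{sign}\ell_j(p)$ if $p\in W_j\setminus W_{j+1}$, and $s(p)=0$ if $p\in W_r$;*
2. *if $s_{x_l}\to s$ and $j<r$, then the forms $p\mapsto p(x_l)$ on $W_j$, scaled to unit norm, converge to $\ell_j$;*
3. *$z(Fs)=P_{c(s)}\cdot z(s)$ whenever $P_{c(s)}$ is invertible.*

*Proof.* Let $s_{x_l}\to s$, and suppose that the rational subspace $W_j$ has been defined. If $s$ vanishes on its rational elements, stop. Otherwise, evaluation at $x_l$ is a nonzero form on $W_j$ for large $l$. Let $\ell_j$ be a limit point of the normalized forms. Then $s(p)=\operatorname{sign}\ell_j(p)$ for every rational $p\in W_j$ with $\ell_j(p)\neq0$.

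If $\ell$ is any other unit form, the density of rational polynomials in $W_j$ provides one with $\ell_j(p)>0>\ell(p)$. So $\ell_j$ is the only unit form such that $s(p)\ell_j(p)\ge0$ for all rational $p\in W_j$. It therefore depends on $s$ alone, and the whole sequence converges to it. These conditions are closed, so $\ell_j$ depends continuously on $s$ once $W_j$ is given.

Let $W_{j+1}$ be the span of the rational polynomials in $\ker\ell_j$. It is a proper subspace of $W_j$ and a Borel function of $s$. This proves (1) and (2). An invertible matrix with entries in $K$ permutes the rational polynomials, so running the construction on the sequence $P_{c(s)}x_l$ gives (3). $\Box$

By part (1), the flag determines the limit state. From now on we view $\nu$ as a measure on $M$, and $F$ as a Borel map that applies to almost every flag $z$ one of finitely many elements of $G$. Let $\mathfrak h_z$ be the space of $X\in\mathfrak g$ such that $X\cdot W_j\subseteq W_j$ for all $j$. We write $X\cdot z$ for the velocity of the curve $\exp(\tau X)\cdot z$ at $\tau=0$.

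**Lemma 4.2.** *The measure $\nu$ is carried by countably many disjoint embedded submanifolds of $M$, called leaves, which are permuted by the matrices of the regime. The tangent space at $z$ to its leaf is $T_z=\{X\cdot z:X\in\mathfrak h_z\}$.*

*Proof.* An orbit $O$ of a semialgebraic group is semialgebraic, so its frontier has smaller dimension [1]. Hence $O$ contains a nonempty open subset of $\overline O$ and, by homogeneity, is open in $\overline O$. In particular, distinct orbits have distinct closures. Being locally closed, $O$ is an embedded submanifold (see [15, §2.1]).

For each set $B$ in a countable base of $M$, the open set $G\cdot B$ is $F$-invariant, so it has measure $0$ or $1$. The $G$-orbits of almost all flags thus meet the same basic sets and have the same closure. It follows that $\nu$ is carried by a single $G$-orbit.

The flags of that orbit with a prescribed chain of subspaces, if there are any, form one orbit of the stabilizer of the chain. The Lie algebra of this stabilizer is $\mathfrak h_z$. Take these sets, for the rational chains, as the leaves. $\Box$

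### 4.2 Entropy along the leaves

**Lemma 4.3.** *The entropy $h(\mu)$ is at most the sum of the positive Lyapunov exponents of the derivative cocycle $T_z\to T_{Fz}$.*

*Proof.* Embed $M$ in some $\mathbb R^m$, and let $\xi_r$ be the partition into dyadic cubes of side $2^{-r}$. Fix $N$, and let $\alpha$ be the partition by the first $N$ atoms of the itinerary. Write $\operatorname{Ent}$ for entropy with respect to $\nu$. Since the $\xi_r$ increase to the Borel $\sigma$-algebra, $\operatorname{Ent}(\alpha\mid\xi_r)\to0$ as $r\to\infty$. Moreover,
$$Nh(\mu)=h_\nu(F^N,\alpha)\le\operatorname{Ent}(F^{-N}\xi_r\mid\xi_r)+\operatorname{Ent}(\alpha\mid\xi_r).$$

Choose compact subsets of finitely many leaves whose union $C$ has measure at least $1-\varepsilon$. Consider the element of $\xi_r\vee\alpha\vee\{C,M\setminus C\}$ that contains $z$, and let $n_r(z)$ be the number of cubes met by its image under $F^N$. Then
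$$Nh(\mu)\le2\operatorname{Ent}(\alpha\mid\xi_r)+\log2+\int\log n_r\,d\nu.$$
On each element, $F^N$ agrees with one of finitely many diffeomorphisms. So $n_r\le b_N$, for a constant $b_N$ independent of $r$ and $C$.

Let $z\in C$. For large $r$, its cube meets only one of the chosen compact sets, so its element lies in its own leaf. As the leaf is embedded, the element lies within $o(2^{-r})$ of the disk of radius $\sqrt m\,2^{-r}$ about $z$ in $z+T_z$. Let $\sigma_i(z)$ be the singular values of the $N$-step derivative on $T_z$. The image of the element lies within $o(2^{-r})$ of an ellipsoid with semiaxes $\sqrt m\,2^{-r}\sigma_i(z)$. Therefore
$$\limsup_{r\to\infty}n_r(z)\le c_m\prod_i\max\{1,\sigma_i(z)\},$$
where $c_m\geq 1$ depends only on $m$.

Let $r\to\infty$, using the bound $n_r\le b_N$ to apply Fatou's lemma. The complement of $C$ contributes at most $\varepsilon\log b_N$. Letting $\varepsilon\to0$ then gives
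$$Nh(\mu)\le\log(2c_m)+\int\sum_i\log^+\sigma_i\,d\nu .$$
Divide by $N$ and let $N\to\infty$. The lemma follows by bounded convergence. $\Box$

### 4.3 Steering matrices

Given a two-sided sequence of atoms, let $P^{(t)}$ be the matrix that carries time $0$ to time $t$. For $t<0$, it is a product of inverses.

**Lemma 4.4.** *For $\mu$-almost every sequence, there exist matrices $X_1,\dots,X_k\in\mathfrak g$, numbers $\gamma_1,\dots,\gamma_k>0$, and a state $x\in\Omega$ such that:*

1. *$h(\mu)\le\gamma_1+\dots+\gamma_k$;*
2. *$\|P^{(t)}X_b(P^{(t)})^{-1}\|\le e^{\gamma_bt+o(|t|)}$ as $t\to\pm\infty$, for each $b$;*
3. *$X_1x,\dots,X_kx$ are linearly independent in $\mathbb R^{n\times d}$.*

*Proof.* Pass to the natural extension of $(F,\nu)$. It is ergodic, and its two-sided itinerary has law $\mu$. Conjugation by the current matrix maps $\mathfrak h_z$ onto $\mathfrak h_{Fz}$. The map $X\mapsto X\cdot z$ from $\mathfrak h_z$ to $T_z$ is surjective and intertwines conjugation with the derivative. It is bounded because $M$ is compact.

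Choose a basis of each Oseledets space of $T_z$ with positive exponent. By (O), these vectors can be written $X_1\cdot z,\dots,X_k\cdot z$, where $X_b\in\mathfrak h_z$ has the same exponent $\gamma_b$ as its image. This gives (2), and Lemma 4.3 gives (1).

Let $z=z(s)$ and $s_{x_l}\to s$. We claim that (3) holds for some $x=x_l$. If not, then for each $l$ there is a combination $Y_l$ of $X_1,\dots,X_k$, with a unit vector of coefficients, such that $Y_lx_l=0$. Along a subsequence the coefficients converge, so $Y_l$ tends to a nontrivial combination $Y$.

Take $j<r$ and $p\in W_j$. The polynomial $Y_l\cdot p$ lies in $W_j$ because $Y_l\in\mathfrak h_z$, and it vanishes at $x_l$ by equation (3). Divide by the norm of evaluation at $x_l$ on $W_j$ and pass to the limit. Part (2) of Lemma 4.1 gives
$$\ell_j(Y\cdot p)=0 .$$
Thus $Y$ maps each $W_j$, for $j<r$, into $W_j\cap\ker\ell_j$. Consequently $\exp(\tau Y)$ preserves every subspace and every form of the flag, so $Y\cdot z=0$. This contradicts the independence of the vectors $X_b\cdot z$. $\Box$

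## 5 The Spectral Bound

We prove the inequality of Theorem 1.1. Apply Lemma 4.4 with $\mathfrak g=\mathfrak g_H$ to a typical sequence, and let $\mathbb R^n=\bigoplus L^\lambda$ be the Oseledets splitting of $P^{(t)}$.

Each $V_j$ is invariant. By (O), applied to its inclusion in $\mathbb R^n$, it is spanned by its intersections with the $L^\lambda$. Lemma 2.1 therefore provides an adapted basis. By (O), applied to the projections $V_j\to V_j/V_j^-$, the basis vectors of a component have the exponents of its diagonal block. We may thus assume that $e_i\in L^{\lambda_i}$.

Since
$$P^{(t)}X_be_j=\bigl(P^{(t)}X_b(P^{(t)})^{-1}\bigr)P^{(t)}e_j,$$
part (2) of Lemma 4.4 shows that $X_be_j\in L^{\lambda_j+\gamma_b}$. Hence $X_b$ is a combination of matrices $E_{ij}$ with $i\leadsto j$ and $\lambda_i-\lambda_j=\gamma_b$.

Expand the nonzero product $X_1x\wedge\dots\wedge X_kx$ by multilinearity. Some term is nonzero, so we can select a matrix $E_{i_bj_b}$ occurring in each $X_b$ such that the vectors $E_{i_bj_b}x$ are independent. In particular, the pairs $(i_b,j_b)$ are distinct, and
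$$h(\mu)\le\sum_{b=1}^k(\lambda_{i_b}-\lambda_{j_b}),\qquad i_b\leadsto j_b,\qquad\lambda_{j_b}<\lambda_{i_b}.\tag{4}$$
For fixed $i$, all the vectors $E_{ij}x$ lie in the $d$-dimensional space $e_i\otimes\mathbb R^d$. So at most $d$ pairs have $i_b=i$, and they contribute at most $\sum_{j\in J_i}(\lambda_i-\lambda_j)$ to (4). Summing over $i$ gives $h(\mu)\le\Lambda$. $\Box$

## 6 The Exchange Rate

It remains to pass from regimes to the coding tree.

**Lemma 6.1.** *For $\beta\ge0$,*
$$\limsup_{t\to\infty}\tfrac1t\log Z_t(\beta)\le\sup_\mu\,\bigl(h(\mu)-\beta\Delta(\mu)\bigr),$$
*where $\mu$ ranges over the nonsingular regimes.*

*Proof.* Let $\Sigma$ be the subshift of two-sided sequences whose factors are all itineraries of finite energy. If it is empty, then $Z_t(\beta)=0$ for large $t$. Otherwise, let $Z_N^*$ be the part of $Z_N(\beta)$ contributed by the factors of $\Sigma$.

By compactness, for each $N$ there is an $R$ with the following property: in an itinerary of finite energy, any factor of length $N$ at distance at least $R$ from both ends is a factor of $\Sigma$. Cutting itineraries into blocks of length $N$ shows that the left-hand side is at most $\frac1N\log Z_N^*$. As $N\to\infty$, this tends to the pressure on $\Sigma$ of the potential $\beta\log|\det P_{c_0}|$. By the variational principle [14, Ch. 9], the pressure is the stated supremum. $\Box$

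With $\beta=0$, the lemma and §5 show that the first system of §2 has entropy exactly $\Lambda$. This completes the proof of Theorem 1.1.

### 6.1 Arbitrary networks

Since $\lambda_i\le0$, each term $\lambda_i-\lambda_j$ of (1) is at most $|\lambda_j|$. The index $j$ occurs at most once for each member of its audience. If $j$ has no outgoing edge, then its diagonal block is the number $1$ and $\lambda_j=0$. Therefore
$$h(\mu)\le a(H)\,\Delta(\mu).$$
By Lemma 6.1, $Z_t(a(H))\le e^{o(t)}$. Together with §2, this proves the first two claims of Theorem 1.2.

### 6.2 The agreement rule

Let $\mu$ be a nonsingular regime of a system that obeys the rule. Take $H$ to be the union of the graphs of the atoms of positive probability. Let $S$ be a set of agents that no edge of $H$ leaves and that contains an agent $j$ reachable from all of $S$. We claim that the rows indexed by $S$ are almost surely constant.

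By ergodicity, some word $w$ of positive probability is a concatenation of $n$ blocks, each containing every atom of positive probability. Because the diagonals are positive, column $j$ of the matrix product along $w$ is positive on $S$. So $w$ shrinks the diameter of $S$ by a fixed factor, and no atom of positive probability increases it.

Almost every sequence contains $w$ infinitely often in its past. For large $T$, any orbit with itinerary $c_{-T}\cdots c_0$ therefore reaches $c_0$ with $S$ of diameter at most $\varepsilon_0$. The rule then fixes the edges inside $S$. No edge leaves $S$, so the rule also fixes the weights, and the claim follows.

If $H$ has a single sink component, let $B$ be the set of all agents. Otherwise, let $B$ be the union of the sink components. By the claim, the diagonal block indexed by $B$ is almost surely a constant matrix $Q$. Repeat §5 with the algebra
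$$\mathfrak g=\{X\in\mathfrak g_H: X_{BB}\,Q=Q\,X_{BB}\}.$$
Conjugation by $P^{(t)}$ does not change $X_{BB}$, whereas the conjugates of $X_b$ tend to $0$ as $t\to-\infty$. So the rows of $X_b$ indexed by $B$ vanish. The image of $X_b$ then lies in the span of the $e_i$ with $i\notin B$, and so $i_b\notin B$ in (4).

Put $m=n-|B|$. If $m=0$, then $h(\mu)=0$. Otherwise there are at least two sinks, and since the pairs in (4) are distinct,
$$h(\mu)\le(m-1)\sum_{j\notin B}|\lambda_j|+m\sum_{j\in B}|\lambda_j|.$$
If $|B|\ge3$, then $m\le n-3$. If $|B|=2$, then both sinks are single agents, so the second sum vanishes, and $m-1=n-3$. In all cases,
$$h(\mu)\le\max\{n-3,0\}\,\Delta(\mu).$$
Lemma 6.1 and §2 complete the proof of Theorem 1.2. $\Box$

### 6.3 Self-confidence

If the diagonal of a stochastic matrix $P$ is at least $1-\eta$, then $\|I-P\|_\infty\le2\eta<1$. So $P$ is invertible and $\|P^{-1}\|_\infty\le e^\chi$, where $\chi=\log\frac1{1-2\eta}$. Every regime is therefore nonsingular, with exponents in $[-\chi,0]$, and
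$$\Lambda=\int_{-\chi}^0\#\{(i,j):\ j\in J_i,\ \lambda_j<\tau<\lambda_i\}\,d\tau .$$
If $k$ exponents lie below $\tau$, the integrand is at most $(n-k)\min\{k,d\}\le q(n-q)$. By Theorem 1.1 and Lemma 6.1 with $\beta=0$, the entropy is at most $q(n-q)\chi$. With the lower bound of §2, this proves Theorem 1.3. $\Box$

## References

[1] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[2] J. Buzzi. Piecewise isometries have zero topological entropy. *Ergodic Theory Dynam. Systems* 21 (2001), 1371–1377.

[3] B. Chazelle. The dynamics of influence systems. arXiv:1204.3946, 2012. Journal version: Diffusive influence systems, *SIAM J. Comput.* 44 (2015), 1403–1442.

[4] D. F. Delchamps. Stabilizing a linear system with quantized state feedback. *IEEE Trans. Automat. Control* 35 (1990), 916–924.

[5] J. P. Gaivão, B. Pires. Multi-dimensional piecewise contractions are asymptotically periodic. arXiv:2405.08444, 2024.

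[6] S. Jain, C. Liverani. Piecewise contractions. arXiv:2404.02371, 2024.

[7] B. Kruglikov, M. Rypdal. A piece-wise affine contracting map with positive entropy. arXiv:math/0504187, 2005.

[8] B. Kruglikov, M. Rypdal. Entropy via multiplicity. arXiv:math/0505019, 2005.

[9] R. Landauer. Irreversibility and heat generation in the computing process. *IBM J. Res. Develop.* 5 (1961), 183–191.

[10] F. Ledrappier, P. Lessa. Exact dimension of Furstenberg measures. *Geom. Funct. Anal.* 33 (2023).

[11] V. I. Oseledets. A multiplicative ergodic theorem. *Trans. Moscow Math. Soc.* 19 (1968), 197–231.

[12] D. Ruelle. An inequality for the entropy of differentiable maps. *Bol. Soc. Brasil. Mat.* 9 (1978), 83–87.

[13] M. Tsujii. Absolutely continuous invariant measures for expanding piecewise linear maps. *Invent. Math.* 143 (2001), 349–373.

[14] P. Walters. *An Introduction to Ergodic Theory*. Springer, 1982.

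[15] R. J. Zimmer. *Ergodic Theory and Semisimple Groups*. Birkhäuser, 1984.
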